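# The Exact Price of Uniform Problem-Dependent Regret in Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic regret lower bound of Tirinzoni, Pirotta and Lazaric (2021) depends on the initial distribution only through its support. We ask whether this bound, or any finite-time refinement of it, can be matched by one algorithm uniformly over initial distributions. It cannot, even when initial states are i.i.d. from a known distribution, and the best achievable factor is exactly the number $L$ of initial states. 1) We determine the optimal coefficient of $\log K$ on each MDP when initial states occur at different polynomial rates in the number of episodes $K$. 2) We construct MDPs of horizon three on which every algorithm loses a factor arbitrarily close to $L$. With longer horizons, two actions and $L+6$ states suffice, so the loss is linear in the number of states. 3) We give an algorithm that never loses more than $L$. In contextual bandits, the same algorithm loses nothing.

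## 1 Introduction

Problem-dependent lower bounds identify the least regret that a consistent learner can suffer on a given instance (Lai and Robbins, 1985; Graves and Lai, 1997). Tirinzoni et al. (2021) derived such a bound for finite-horizon Markov decision processes (MDPs) without a reachability assumption. They proposed two next steps: refining the bound to finite time, and matching it with an algorithm.

Their bound treats an initial state the same way whether it appears in half of the episodes or in $K^{1/10}$ of them. Yet the optimal policy from one initial state may reveal, at no cost, information needed at another, so it matters when that state first appears. One might hope that a bound accounting for these arrival times would be tight for all initial distributions.

We show that **the two goals are incompatible, and we quantify the conflict exactly**. We first derive a lower bound that accounts for arrival times and is tight on each instance separately. We then prove that no single algorithm attains it everywhere, because the cheapest way to explore today may depend on states that have not yet appeared. With $L$ initial states, the optimal factor is $L$. This loss multiplies the leading $\log K$ term and does not vanish as $K$ grows.

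**Existing results on instance optimality.** Dong and Ma (2023) gave an asymptotically instance-optimal algorithm for a general model that includes episodic MDPs. Boone and Maillard (2025) and Boone (2025) settled the communicating average-reward case, where Boone also showed that the optimal constant is discontinuous. These results fix the whole environment before taking the limit. Wagenmaker and Foster (2023) obtained finite-time guarantees, with transition probabilities bounded below in the tabular case. Their lower bounds concern the time needed to learn the asymptotically optimal allocation. Ours apply to every benchmark that is a valid lower bound, at arbitrarily large $K$.

In contextual linear bandits, Hao et al. (2020) and Tirinzoni et al. (2020) observed that asymptotic constants ignore context probabilities, although these matter in finite time. Our examples combine informative sub-optimal actions, as in Lattimore and Szepesvári (2017), with hidden future requests, as in lower bounds for online set cover (Alon et al., 2009).

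## 2 Preliminaries

Fix $S$ states, a horizon $H$, and at most $A$ actions at each state and stage. Let $\mathfrak M$ be the class of **all** MDPs on these sets with Bernoulli rewards. Both rewards and transitions are unknown. The initial distribution $p_0$ is specified separately and is supported within a fixed set of $L$ states.

We write $x=(s,a,h)$ for a triplet, $r_x$ for its mean reward and $p_x$ for its transition law. The vector $\mathrm{KL}(\mathcal M,\mathcal M')$ has entries
$$\mathrm{KL}_x(\mathcal M,\mathcal M')=\mathrm{kl}(r_x,r'_x)+\mathrm{KL}(p_x,p'_x),$$
where $\mathrm{kl}$ is the Bernoulli divergence. There is no transition at stage $H$, and $0\cdot\infty=0$.

Let $\Pi$ be the set of deterministic Markov policies. From an initial state $u$, policy $\pi$ has return $V^\pi_{\mathcal M}(u)$, occupancy vector $\rho^{u,\pi}$, and gap $\Gamma(u,\pi)=V^\star_{\mathcal M}(u)-V^\pi_{\mathcal M}(u)$. The gap equals the occupancy-weighted sum of the action gaps. Let $\Pi^\star(u)$ be the set of policies with zero gap. Quantities without a subscript refer to $\mathcal M$.

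A learner is given $K$ and $p_0$. In each episode it observes an independent initial state drawn from $p_0$, chooses a policy, and observes the trajectory. Its expected sum of gaps is $R_K^{\mathfrak A}(\mathcal M,p_0)$. In the protocol of Tirinzoni et al. (2021), the policy is chosen before the initial state is revealed. We reveal the state first, as in contextual bandits.

For a set $U$ of initial states, let $\mathcal O(U)$ contain the triplets visited with positive probability by some optimal policy from some state of $U$. For $u\in U$, the *alternatives* are
$$\Lambda(u,U)=\{\mathcal M'\in\mathfrak M:\ \mathrm{KL}_x(\mathcal M,\mathcal M')=0\ \ \forall x\in\mathcal O(U),\quad V^\star_{\mathcal M'}(u)>V^\star_{\mathcal M}(u)\}.$$
An *allocation* is a nonnegative vector $\omega=(\omega_{u,\pi})$. Define
$$\mathrm{cost}(\omega)=\sum_{u,\pi}\omega_{u,\pi}\Gamma(u,\pi),\qquad \eta(\omega,U)=\sum_{u\in U}\sum_{\pi}\omega_{u,\pi}\rho^{u,\pi},$$
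$$I(\omega;u,U)=\inf_{\mathcal M'\in\Lambda(u,U)}\langle\eta(\omega,U),\mathrm{KL}(\mathcal M,\mathcal M')\rangle ,$$
with $\inf\emptyset=\infty$. Finally, let
$$v^\star(\mathcal M,U)=\inf\{\mathrm{cost}(\omega):\ I(\omega;u,U)\ge1\ \ \forall u\in U\}.$$
When the optimal state distribution is unique, this is the constant of Tirinzoni et al. (2021, Theorem 1) for support $U$, with their parameter $\alpha$ sent to zero. We do not assume uniqueness.

## 3 Problem-dependent Lower Bound with Rare Initial States

**Definition 1 (Uniformly consistent algorithm).** An algorithm $\mathfrak A$ is *uniformly consistent* if $\sup_{p_0}R_K^{\mathfrak A}(\mathcal M,p_0)=O(K^\alpha)$ for every $\mathcal M\in\mathfrak M$ and $\alpha>0$.

For example, one can run UCB1 separately at each initial state, with policies as arms. Its regret is $O(\log K)$ uniformly in $p_0$ (Auer et al., 2002).

Label the initial states so that $p_0(u_1)\ge\dots\ge p_0(u_L)$, and set
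$$U_l=\{u_1,\dots,u_l\},\qquad n_l=\max\{1,Kp_0(u_l)\},\qquad n_{L+1}=1.$$
A sequence $(p_0^K)$ with a common labeling has *profile* $\lambda$ if $\log n_l/\log K\to\lambda_l$ for every $l$. Thus $1=\lambda_1\ge\dots\ge\lambda_{L+1}=0$. Every sequence has a subsequence with a profile.

**Theorem 1.** Let $\mathcal M\in\mathfrak M$, let $(p_0^K)$ have profile $\lambda$, and define
$$v(\mathcal M,\lambda)=\inf_{\omega\ge0}\ \mathrm{cost}(\omega)\quad\text{s.t.}\quad I(\omega;u_i,U_l)\ge\lambda_i-\lambda_{l+1}\quad\forall\,1\le i\le l\le L.\tag{1}$$

(a) Every uniformly consistent algorithm satisfies
$$\liminf_{K\to\infty}\frac{R_K(\mathcal M,p_0^K)}{\log K}\ge v(\mathcal M,\lambda).$$

(b) For every $\epsilon>0$, some uniformly consistent algorithm, designed for $(\mathcal M,\lambda,\epsilon)$, satisfies
$$\limsup_{K\to\infty}\frac{R_K(\mathcal M,p_0^K)}{\log K}\le v(\mathcal M,\lambda)+\epsilon.$$

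Constraint $(i,l)$ describes the moment when a state outside $U_l$ first appears. By then $u_i$ has occurred about $K^{\lambda_i-\lambda_{l+1}}$ times, so the learner must already have gathered $(\lambda_i-\lambda_{l+1})\log K$ units of evidence about it. Only episodes starting in $U_l$ can have supplied this evidence. For a fixed $p_0$ with support $U_L$, the profile is $(1,\dots,1)$ and (1) reduces to $v^\star(\mathcal M,U_L)$.

### 3.1 The competitive perspective

The algorithm in Theorem 1(b) is consistent everywhere but is tuned to one MDP. We now ask how well one algorithm can do on all MDPs.

**Definition 2 (Competitive algorithm).** An algorithm $\mathfrak A$ is *$c$-competitive* if, for every $\mathcal M\in\mathfrak M$ and every uniformly consistent $\mathfrak B$,
$$\sup_{p_0}\left[R_K^{\mathfrak A}(\mathcal M,p_0)-c\,R_K^{\mathfrak B}(\mathcal M,p_0)\right]\le o(\log K).$$

The remainder may depend arbitrarily on $\mathfrak B$ and on all rewards and transitions. Our main result is the following.

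**Theorem 2.** Let $L\ge2$.

1. Every class $\mathfrak M$ admits an $L$-competitive algorithm. If $H=1$, that algorithm is $1$-competitive.
2. For every $c<L$, some class with $H=3$ admits no $c$-competitive algorithm.
3. For every $c<L$, some class with $A=2$ and $S=L+6$ admits no $c$-competitive algorithm.

This limits every possible refinement of the lower bound. Suppose that $B_K(\mathcal M,p_0)$ lower bounds the regret of each uniformly consistent algorithm, up to $o(\log K)$ uniformly in $p_0$. An algorithm with regret at most $cB_K+o(\log K)$, again uniformly in $p_0$, would be $c$-competitive. Hence **no such pair of bounds holds in general with $c<L$**, however $B_K$ is defined. If all states may be initial, the optimal factor over all horizons lies between $S-6$ and $S$.

## 4 Examples

### 4.1 On the role of the profile

When $H=1$, different initial states share no triplets and the programs separate:
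$$v^\star(\mathcal M,U_l)=\sum_{i\le l}v^\star(\mathcal M,\{u_i\}),\qquad v(\mathcal M,\lambda)=\sum_{i=1}^L\lambda_i\,v^\star(\mathcal M,\{u_i\}).\tag{2}$$
Making a state rare then only lowers the regret.

This fails already for $H=2$. Give $u_1$ one action leading to a sink and another, with mean $1/2-\gamma$, leading to a state with $A$ actions. Let $u_2$ lead directly to the latter state. All other means are $1/2$, and $0<\gamma\le1/4$. The $A$ actions lie in $\mathcal O(U_2)$, so Lemma 4 gives $v^\star(\mathcal M,U_2)\le1/\gamma$. For $\lambda=(1,1/2)$, raising one of their means above $1/2+\gamma$ gives an alternative in constraint $(1,1)$. Therefore
$$v(\mathcal M,\lambda)\ge\frac{A\gamma}{2\,\mathrm{kl}(1/2,1/2+\gamma)}\ge\frac{3A}{16\gamma}.$$

### 4.2 On the impossibility of matching the lower bound

In the next two examples,
$$p_0^K(u_i)\propto K^{-(i-1)/L},\qquad\text{so that}\qquad\lambda_l-\lambda_{l+1}=1/L.$$
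Each example is a finite family $(\mathcal M_\sigma)_{\sigma\in[b]^L}$ that does not depend on $K$. We write $\overline R_K$ for the regret averaged over $\sigma$.

Fix an integer $q\ge1$ and $\gamma\in(0,1/4]$. Put $b=Lq$ and $t=4L^3q^2$. All mean rewards are $1/2$ unless stated otherwise.

- **Stage 3** has a sink with one action and *cells* $(i,j,k)\in[L]\times[b]\times[t]$, each with $t$ actions. The cells with first index $i$ form *block* $i$. Those with first indices $(i,j)$ form *group* $(i,j)$.
- **Stage 2** has a relay, a hub and a router for each $i\in[L]$.
  - Relay $i$ moves uniformly among the sink and the cells of blocks $1,\dots,i-1$.
  - At hub $i$, action $k\in[t]$ leads to cell $(i,\sigma_i,k)$.
  - At router $i$, action $j\in[b]$ leads to a uniform cell of group $(i,j)$.
- **Stage 1** has the initial states.
  - At $u_i$, action *stay* leads to relay $i$.
  - At $u_i$, action *go* has mean $1/2-\gamma$ and leads to hub $i$.
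  - At $u_1$ only, action *survey* has mean $1/2-\gamma/L$ and leads to a uniform router.

Reusing state labels across stages gives $S=4L^5q^3+1$ and $A=t$.

**Proposition 1.** For every $\sigma$ and every uniformly consistent algorithm,
$$v(\mathcal M_\sigma,\lambda)\le\Big(1+\frac2q\Big)\frac{t^2}{2\gamma L},\qquad \liminf_{K\to\infty}\frac{\overline R_K}{\log K}\ge\frac{1-4\gamma^2}{1+1/q}\cdot\frac{t^2}{2\gamma}.$$

The group $(i,\sigma_i)$ must be explored before $u_{i+1}$ appears and makes it free. A learner tuned to $\sigma$ explores all $L$ relevant groups with one batch of surveys. An untuned learner cannot observe $\sigma_i$ until $u_i$ appears. It must either survey irrelevant groups in advance or pay for a new batch at each arrival.

The ratio of the two bounds tends to $L$ as $q\to\infty$ and $\gamma\to0$. For $q=1$ it is at least $L/8$. Both bounds scale as $1/\gamma$ at fixed size, so allowing an additional term $f(S,A,H)\log K$ would not remove the obstruction.

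### 4.3 On the dependence on the number of states

We can store the groups in stages instead of states. Fix an integer $b\ge1$ and a small $\xi>0$, and let
$$h(i,j)=3+(i-1)(b+1)+j\quad(i\in[L],\ 0\le j\le b),\qquad H=L(b+1)+4.$$
The states are $u_1,\dots,u_L$, *top*, *bottom*, *cell*, *fork*, *carrier* and *router*. All means are $1$ unless stated otherwise. Except as listed below, a state has one action, which leaves it in place.

- Bottom has mean $1-\xi$ at stage $H$.
- Cell moves to bottom with probability $\xi$, and otherwise to top. For $j\in[b]$, *group* $(i,j)$ now means cell at stage $h(i,j)+1$. These $b$ groups form *block* $i$.
- Fork has two actions. *Stay* moves to bottom with probability $\xi/2$, and otherwise to top. *Go* has mean $1-\xi$ and moves to cell.
- At every stage $h(k,j)$ with $k<i$ and $j\in[b]$, state $u_i$ moves to cell with probability $1/2$. At stage $h(i,\sigma_i-1)$, it moves to fork.
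- At stage 1, state $u_1$ moves to top with probability $1/2$. At stage 2, top has a second action, *survey*, which has mean $1-\xi^{3/2}$ and moves to carrier.
- At stage $h(i,0)$, carrier moves to router with probability $1/(L-i+1)$.
- At stage $h(i,j)$ with $j\in[b]$, router can *jump* to cell or *wait*. Waiting leaves it in place if $j<b$ and moves it to top if $j=b$.

Here $S=L+6$ and $A=2$, and the optimal action is unique at every state and stage.

**Proposition 2.** Let $\kappa_0=\log2-1/2$. For every $\sigma$ and every uniformly consistent algorithm,
$$v(\mathcal M_\sigma,\lambda)\le(1+o(1))\frac{\sqrt\xi}{\kappa_0},\qquad\liminf_{K\to\infty}\frac{\overline R_K}{\log K}\ge(1-o(1))\frac{Lb}{L+b}\cdot\frac{\sqrt\xi}{\kappa_0}.$$
The terms $o(1)$ vanish as $\xi\to0$ with $L,b$ fixed, and do not depend on the algorithm.

The limiting ratio is $L/2$ when $b=L$, and it tends to $L$ as $b\to\infty$.

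## 5 A Matching Regret Upper Bound

The best general guarantee comes from a simple strategy. At each time scale, the learner explores optimally for the initial states available at that scale.

**Theorem 3.** There is a uniformly consistent algorithm such that, for every $\mathcal M\in\mathfrak M$ and uniformly in $p_0$,
$$R_K(\mathcal M,p_0)\le\sum_{l=1}^Lv^\star(\mathcal M,U_l)\log\frac{n_l}{n_{l+1}}+o(\log K).\tag{3}$$

With $v^\star(\mathcal M,\emptyset)=0$, the sum equals
$$\int_1^Kv^\star\big(\mathcal M,\{u:p_0(u)\ge1/k\}\big)\,\frac{dk}{k}.$$
The algorithm follows the estimate, test and commit pattern of Lattimore and Szepesvári (2017) and Dong and Ma (2023). It searches for a good allocation using many short independent tests, so it needs no continuity of $v^\star$.

**Proof of Theorem 2.** Take any $\omega$ feasible for (1) and any $l$ with $\lambda_l>\lambda_{l+1}$. Then $\omega/(\lambda_l-\lambda_{l+1})$ is feasible for $v^\star(\mathcal M,U_l)$. Hence, for every $l$,
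$$(\lambda_l-\lambda_{l+1})\,v^\star(\mathcal M,U_l)\le v(\mathcal M,\lambda).$$
Along any sequence with profile $\lambda$, the bound (3) is therefore at most $(Lv(\mathcal M,\lambda)+o(1))\log K$.

If $L$-competitiveness failed, it would fail by a positive multiple of $\log K$ along a subsequence with a profile. This contradicts Theorem 1(a), whose proof applies to subsequences. For $H=1$, identity (2) replaces the factor $L$ by $1$.

Conversely, a $c$-competitive algorithm is uniformly consistent, by comparison with UCB1. By Theorem 1(b), its regret on each $\mathcal M_\sigma$ is at most $(c\,v(\mathcal M_\sigma,\lambda)+o(1))\log K$. Averaging over $\sigma$ and applying Propositions 1 and 2 proves parts 2 and 3. ∎

## 6 Discussion

The optimal factor is now known exactly in terms of $L$, and up to an additive constant in terms of $S$. Three questions remain. **1)** At horizon three, our bounds place it between order $S^{1/5}$ and $S$. The linear lower bound uses a long horizon and means close to one, and the exponent for a fixed horizon is open. **2)** Our algorithms use $K$ and $p_0$ and enumerate policies. We have not addressed anytime or efficient versions. **3)** Rare transitions should create similar time scales within an episode. It would be interesting to find the analogue of (1) for them.

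# Appendix

## A Problem-Dependent Lower Bound

### A.1 Behavior of Uniformly Consistent Algorithms

Let $T_l\le K$ be the number of episodes before the first initial state outside $U_l$. Thus $T_0=0$ and $T_L=K$. Let $N_x(k)$ count visits to $x$ in the first $k$ episodes.

**Lemma 1.** Consider a uniformly consistent algorithm and a sequence with profile $\lambda$. For $i\le l$ and $\mathcal M'\in\Lambda(u_i,U_l)$,
$$\liminf_{K\to\infty}\frac1{\log K}\sum_x\mathbb E_{\mathcal M}[N_x(T_l)]\,\mathrm{KL}_x(\mathcal M,\mathcal M')\ge\lambda_i-\lambda_{l+1}.$$

*Proof.* Assume that the right-hand side is positive. Fix $0<\theta<\lambda_i-\lambda_{l+1}$ and put $m=\lceil K^\theta\rceil$. Let $\mathcal E$ be the event that at least $m$ of the first $T_l$ episodes start at $u_i$ and use a policy in $\Pi^\star(u_i)$.

Set $k=\lceil4m/p_0^K(u_i)\rceil=K^{1-\lambda_i+\theta+o(1)}$, which is at most $K$ for large $K$. The first $k$ episodes contain at least $2m$ starts at $u_i$ with probability tending to one. They contain a start outside $U_l$ with probability at most $Lkn_{l+1}/K\to0$. By consistency and Markov's inequality, the probability of $m$ or more sub-optimal episodes also tends to zero. Hence $\mathbb P_{\mathcal M}(\mathcal E)\to1$.

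Policies in $\Pi^\star(u_i)$ keep their return in $\mathcal M'$, so they have a fixed positive gap there. Consistency on $\mathcal M'$ gives $\mathbb P_{\mathcal M'}(\mathcal E)\le K^{-\theta+o(1)}$.

The sequence of initial states has the same law in both MDPs and determines $T_l$. By the chain rule, the sum in the statement is the divergence between the two laws of this sequence together with the first $T_l$ episodes. By data processing, as in Garivier et al. (2019), it is at least
$$\mathbb P_{\mathcal M}(\mathcal E)\log\frac1{\mathbb P_{\mathcal M'}(\mathcal E)}-\log2\ge(\theta-o(1))\log K.$$
Let $\theta$ increase to $\lambda_i-\lambda_{l+1}$. ∎

### A.2 Lower Bound Derivation (Proof of Theorem 1(a))

Assume that the liminf is finite, and take a subsequence attaining it. Along a further subsequence, the expected number of episodes using each sub-optimal pair $(u,\pi)$, divided by $\log K$, converges to some $\omega_{u,\pi}$. Set the other weights to zero. The liminf then equals $\mathrm{cost}(\omega)$.

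Up to time $T_l$, a triplet $x\notin\mathcal O(U_l)$ is visited only by sub-optimal policies starting in $U_l$. Thus
$$\limsup_K\mathbb E[N_x(T_l)]/\log K\le\eta_x(\omega,U_l).$$
Lemma 1 now gives constraint $(i,l)$ for every alternative whose divergences are all finite.

For a general alternative, mix each reward and transition law with a small amount of the corresponding law of $\mathcal M$. The result is still an alternative, by continuity of the value. Its divergences are finite and, by convexity, no larger than before. So $\omega$ is feasible for (1). ∎

## B Examples with Specific MDP Instances

### B.1 A Counting Inequality

In either family, let $X$ be the total number of surveys and $Z$ the total number of go actions. Let $Y_l$ count visits to group $(l,\sigma_l)$ during the first $T_l$ episodes. Write $\overline{\mathbb E}$ for expectation with $\sigma$ uniform.

**Lemma 2.** Every algorithm satisfies
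$$\sum_{l=1}^L\overline{\mathbb E}Y_l\le\overline{\mathbb E}Z+\Big(\frac1L+\frac1b\Big)\overline{\mathbb E}X.$$

*Proof.* Condition on the sequence of initial states. Up to time $T_l$, block $l$ can be reached only by a survey or by a go action in an episode starting at $u_l$. Summed over $l$, the go actions contribute at most $\overline{\mathbb E}Z$.

Each survey visits block $l$ at most once, and does so with probability at most $1/L$. The intervals $(T_{l-1},T_l]$ are disjoint. The contribution to $Y_l$ of surveys in this interval, summed over $l$, is therefore at most $\overline{\mathbb E}X/L$.

The transitions that depend on $\sigma_l$ are reachable only from $u_l$. Hence the first $T_{l-1}$ episodes are independent of $\sigma_l$. In expectation, a fraction $1/b$ of their visits to block $l$ fall in group $(l,\sigma_l)$. They contribute at most $\overline{\mathbb E}X/(Lb)$ for each $l$. ∎

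### B.2 Horizon Three (Proof of Proposition 1)

A policy has gap $0$, $\gamma$ or $\gamma/L$ according as its first action is stay, go or survey. The triplets of block $i$ lie in $\mathcal O(U_l)$ exactly when $i<l$.

**Upper bound on $v$.** Measure weights in units of $1/(2\gamma^2)$. We add three mixtures of policies, with all unspecified actions chosen uniformly:

1. weight $(1+1/q)t^2$ on surveys that choose $\sigma_i$ at each router $i$;
2. weight $2L^2bt$ on surveys with uniform router actions;
3. weight $3qt$ on go from each $u_i$.

For constraint $(i,l)$, put $\bar\eta=2\gamma^2\eta(\omega,U_l)$ and
$$\Sigma(\pi)=\sum_{x\notin\mathcal O(U_l)}\frac{w_x(\rho_x^{u_i,\pi})^2}{\bar\eta_x},$$
where $w_x=5,2,1$ at stages $1,2,3$. By Lemma 4, it suffices that every sub-optimal $\pi$ satisfy
$$\Sigma(\pi)\le\frac{\Gamma(u_i,\pi)^2}{\gamma^2(\lambda_i-\lambda_{l+1})}.$$

A survey policy puts mass $1/L$ on $L$ router triplets and mass $1/(Lt)$ on $Lt$ cell triplets. The second mixture alone gives the sufficient bound
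$$\Sigma(\pi)\le\frac{5+2b+bt}{2L^2bt}\le\frac1{L^2}.$$

For a go policy, the third mixture bounds the contribution of the first two stages by $(5+2t)/(3qt)\le1/q$. If $l>i$, the last stage is excluded, and $\Sigma(\pi)\le1$ suffices. If $l=i$, the first mixture gives $\bar\eta_x\ge(1+1/q)/L$ throughout group $(i,\sigma_i)$. Then
$$\Sigma(\pi)\le\frac1q+\frac L{1+1/q}\le L,$$
as required. The allocation is thus feasible, and its cost is
$$\frac1{2\gamma}\left[\frac{(1+1/q)t^2}L+2Lbt+3Lqt\right]\le\Big(1+\frac2q\Big)\frac{t^2}{2\gamma L},$$
because $2Lb+3Lq\le4L^2q=t/(Lq)$.

**Lower bound on the regret.** Raising the mean of any one of the $t^2$ triplets in group $(l,\sigma_l)$ above $1/2+\gamma$ produces an element of $\Lambda(u_l,U_l)$. Put
$$\kappa=\mathrm{kl}(1/2,1/2+\gamma)=-\tfrac12\log(1-4\gamma^2)\le\frac{2\gamma^2}{1-4\gamma^2}.$$
Lemma 1 gives $\liminf\mathbb EY_l/\log K\ge t^2/(L\kappa)$ for all $\sigma$ and $l$. By Lemma 2 and $b=Lq$,
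$$\overline R_K=\gamma\Big(\overline{\mathbb E}Z+\frac{\overline{\mathbb E}X}L\Big)\ge\frac\gamma{1+1/q}\sum_l\overline{\mathbb E}Y_l.$$
Combining these inequalities proves the claim. ∎

### B.3 Two Actions and Few States (Proof of Proposition 2)

Call *loss* the expected shortfall from receiving reward $1$ at every remaining stage. At reachable stages, the losses are $0$ at top, $\xi$ at bottom, $\xi^2$ at cell, and $\xi^2/2$ at fork. The gaps of go, survey and jump are $\xi+\xi^2/2$, $\xi^{3/2}$ and $\xi^2$. We will use the expansion
$$\mathrm{kl}\big(\xi,(1/2+o(1))\xi\big)=(\kappa_0+o(1))\xi.$$

**Upper bound on $v$.** Let $\mathcal M'\in\Lambda(u_i,U_l)$. A policy from $u_i$ can leave the optimal triplets only by playing survey, or by playing go at stage $h(i,\sigma_i)$. Survey cannot improve the return, since remaining at top still has zero loss. Hence go, followed by its best continuation, must have loss below $\xi^2/2$ in $\mathcal M'$.

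Let $a$ be the probability in $\mathcal M'$ that this go action leads to cell. Let $a'$ be the probability that cell then leads to bottom. From stage $h(i,\sigma_i)+1$ onward, bottom lies in $\mathcal O(U_l)$, so entering it still loses $\xi$. Consequently $aa'<\xi/2$.

Put $\epsilon=\xi^{1/4}$ and $\kappa_1=\mathrm{kl}(\xi,e^\epsilon\xi/2)$. For small $\xi$, one of two cases holds.

- If $a\le e^{-\epsilon}$, the divergence at go is at least $\log(1/a)\ge\epsilon$.
- Otherwise $a'<e^\epsilon\xi/2<\xi$, and the divergence at group $(i,\sigma_i)$ is at least $\kappa_1$. This forces $l=i$, because block $i$ lies in $\mathcal O(U_l)$ when $l>i$.

From each $u_i$, allocate enough weight to give its go action $1/\epsilon$ visits. From $u_1$, also allocate $1/\kappa_1$ surveys that jump into group $(i,\sigma_i)$ when assigned to block $i$. Choose all other actions optimally. Each block is assigned with probability $1/L$.

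The first case then yields information at least $1$, and the second at least $1/L$. So the allocation is feasible. Its cost is at most
$$2L\xi^{3/4}+\frac{\xi^{3/2}+\xi^2}{\kappa_1}=(1+o(1))\frac{\sqrt\xi}{\kappa_0}.$$

**Lower bound on the regret.** For a given $l$, raise the mean of go at stage $h(l,\sigma_l)$ to $1-\xi^3$. Also lower the probability of bottom from group $(l,\sigma_l)$ to $\xi/2-2\xi^2$, moving the difference to top. Go now has loss $\xi^2/2-\xi^3$, so this MDP lies in $\Lambda(u_l,U_l)$.

The divergence at go is at most $2\xi\log(1/\xi)$. The divergence at the group is $\kappa_2\xi$, with $\kappa_2=\kappa_0+o(1)$. Sum Lemma 1 over $l$, average over $\sigma$, and apply Lemma 2:
$$1\le\liminf_{K\to\infty}\frac{\big(2\log(1/\xi)+\kappa_2\big)\xi\,\overline{\mathbb E}Z+\kappa_2\xi\,(1/L+1/b)\,\overline{\mathbb E}X}{\log K}.$$
We have $\overline R_K\ge\xi\overline{\mathbb E}Z+\xi^{3/2}\overline{\mathbb E}X$. For small $\xi$, the numerator is therefore at most $\kappa_2(1/L+1/b)\xi^{-1/2}\,\overline R_K$. Rearranging proves the claim. ∎

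## C Regret Upper Bounds

Constants in this appendix may depend on $\mathcal M$ and on fixed allocations, but not on $K$ or $p_0$. The sets $\widehat\Pi(u,z)$ and the $(\omega,\tau)$-samples are defined in Appendix D.

### C.1 From Tests to Algorithms

A *procedure* runs in $L$ rounds. In round $l$, it adaptively requests at most $\log^3K$ episodes $(u,\pi)$ with $u\in U_l$. It then outputs nonempty sets $\Pi_{i,l}\subseteq\Pi$ for $i\le l$. It is *sound* if, for every true MDP, all large $K$ and all $p_0$,
$$\mathbb P\big(\Pi_{i,l}\cap\Pi^\star(u_i)=\emptyset\big)\le\frac{n_{l+1}}{n_i\log^4K}.$$

**Lemma 3.** A sound procedure yields a uniformly consistent algorithm with
$$R_K\le\mathbb E[W]+O(\log K)\,\mathbb P\big(\exists\, i\le l:\Pi_{i,l}\not\subseteq\Pi^\star(u_i)\big)+O(\log\log K),$$
where $W$ is the sum of the gaps of all requests in a complete run of the procedure.

*Proof.* Divide time into $L+1$ consecutive windows, truncated at episode $K$. Window $l\le L$ has length $\lceil(K/n_l)\log^4K\rceil$, and the last window takes the remainder.

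During window $l\le L$, serve the pending request of round $l$ whenever its initial state appears. In every window $l$, give all other episodes from $u_i$ to a fresh copy of UCB1. Its arms are $\Pi_{i,l-1}$ if $i<l$, and $\Pi$ otherwise. If a window ends with its round unfinished, abandon the procedure and use $\Pi$ in all later windows.

We may sample a complete run of the procedure in advance, independently of the initial states. Served requests cost at most $\mathbb E[W]$. When its arms include an optimal policy, UCB1 has expected regret $O(\log(2+n))$ over $n$ plays (Auer et al., 2002, Theorem 1). Three contributions remain.

*Abandonment.* A window that ends before episode $K$ has $n_l=Kp_0(u_l)$. Each request then waits at most $K/n_l$ episodes in expectation. By Markov's inequality, the round is unfinished with probability at most $1/\log K$. Abandonment therefore costs $O(1)$.

*States with $i\ge l$.* Such a state appears at most $2\log^4K$ times in expectation during window $l$. By Jensen's inequality, it costs $O(\log\log K)$.

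*States with $i<l$.* Such a state appears at most $2(n_i/n_l)\log^4K$ times in expectation, independently of $\Pi_{i,l-1}$. By soundness, the event that this set contains no optimal policy contributes $O(1)$. Otherwise UCB1 costs $O(\log K)$, and it costs nothing if all its arms are optimal.

Summing proves the bound. Consistency follows from $W\le HL\log^3K$. ∎

### C.2 Tightness on Each Instance (Proof of Theorem 1(b))

By Lemma 4, there is a strictly positive $\omega$ that satisfies every constraint of (1) strictly and has cost at most $v(\mathcal M,\lambda)+\epsilon$.

In round $l$, request the episodes of an $(\omega,\log K)$-sample that start at $u_l$, using the optimal policies of the fixed design instance $\mathcal M$. From the data of rounds $1,\dots,l$, output
$$\Pi_{i,l}=\widehat\Pi\Big(u_i,\ \log\frac{n_i}{n_{l+1}}+\sqrt{\log K}\Big).$$
There are $O(\log^2K)$ requests, and Lemma 5 gives soundness under every true MDP. If $p_0$ does not have the prescribed ordering, run UCB1 at each initial state instead.

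Along $(p_0^K)$, the threshold is $(\lambda_i-\lambda_{l+1}+o(1))\log K$. Under $\mathcal M$, Lemma 6 shows that all outputs contain only optimal policies with probability tending to one. Also $W\le\mathrm{cost}(\omega)\log K+O(1)$. Lemma 3 concludes the proof. ∎

### C.3 One Algorithm for All Instances (Proof of Theorem 3)

Take $K$ large. Let $\tau=\lceil\sqrt{\log K}\rceil$, and let $D$ be the largest power of two not exceeding $\log\log K$. Define
$$\mathcal G_l=\{1/D,2/D,\dots,D\}^{U_l\times\Pi},\qquad m_l=\left\lceil\frac{\log(n_l/n_{l+1})}{\tau-\sqrt\tau}\right\rceil+2.$$
Then $|\mathcal G_l|=o(\tau)$ and $m_l=O(\tau)$. Round $l$ uses only fresh data and proceeds as follows.

1. Play each $(u,\pi)\in U_l\times\Pi$ exactly $\tau$ times. Compute gaps $\widehat\Gamma$ from the empirical returns, and set $G(u)=\{\pi:\widehat\Gamma(u,\pi)\le\tau^{-1/4}\}$.
2. Sort $\mathcal G_l$ by increasing estimated cost $\sum_{u,\pi}\omega_{u,\pi}\widehat\Gamma(u,\pi)$, and start with its first element.
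3. Run a *trial* with the current $\omega$ by collecting a fresh $(\omega,\tau)$-sample, with $G$ in place of $\Pi^\star$. The trial succeeds if its data give $\widehat\Pi(u,\tau)\subseteq G(u)$ for all $u\in U_l$. Keep $\omega$ after a success, and move to the next element after a failure.
4. Repeat until there have been $m_l$ successes, and set $G_l=G$. If the grid is exhausted first, set $G_l(u)=\Pi$ for all $u$.

The output is $\Pi_{i,l}=\bigcup_{k=i}^lG_k(u_i)$. A round makes $O(\tau^3)$ requests, which is below $\log^3K$ for large $K$.

**Soundness.** Suppose that $G(u)$ contains no optimal policy. A trial can then succeed only if the true MDP lies outside its confidence set. By Lemma 5, this has conditional probability at most $\frac12e^{-(\tau-\sqrt\tau)}$ for large $K$.

There are at most $2^{m_l+|\mathcal G_l|}$ choices for the positions of the successes. Hence
$$\mathbb P\big(G_l(u)\cap\Pi^\star(u)=\emptyset\big)\le2^{|\mathcal G_l|}e^{-m_l(\tau-\sqrt\tau)}\le e^{-\tau}\frac{n_{l+1}}{n_l}.$$
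The set $\Pi_{i,l}$ misses all optimal policies only if each of the independent rounds $i,\dots,l$ does. This has probability at most $e^{-\tau}n_{l+1}/n_i$, which proves soundness.

**Cost.** By Hoeffding's inequality, all empirical returns in step 1 are accurate to $\tau^{-1/4}/2$, except with probability $e^{-\Omega(\sqrt\tau)}$. On this event, $G=\Pi^\star$ for large $K$, and all estimated costs are accurate to $O(D\tau^{-1/4})=o(1)$.

Fix $\epsilon>0$. By Lemma 4 and rounding upward, there is a strictly positive dyadic allocation $\omega^\circ$ such that
$$\mathrm{cost}(\omega^\circ)\le v^\star(\mathcal M,U_l)+\epsilon,\qquad I(\omega^\circ;u,U_l)>1\quad\forall u\in U_l.$$
It belongs to $\mathcal G_l$ for large $K$. When $G=\Pi^\star$, Lemma 6 shows that each of its at most $m_l$ trials fails with probability $e^{-\Omega(\tau)}$.

Thus, except with probability $e^{-\Omega(\sqrt\tau)}$, the search never moves beyond $\omega^\circ$ and ends with $G_l=\Pi^\star$. The round then costs at most
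$$O(\tau)+(m_l+|\mathcal G_l|)\Big[\big(v^\star(\mathcal M,U_l)+\epsilon+o(1)\big)\tau+O(1)\Big]=\big(v^\star(\mathcal M,U_l)+\epsilon\big)\log\frac{n_l}{n_{l+1}}+o(\log K).$$
The exceptional event contributes $O(\tau^3)e^{-\Omega(\sqrt\tau)}=o(1)$.

There are finitely many possible sets $U_l$, so these estimates are uniform in $p_0$. Apply Lemma 3. The algorithm does not depend on $\epsilon$, so letting $\epsilon\to0$ gives (3). ∎

## D Auxiliary Results

Telescoping the Bellman equations gives the standard simulation identity
$$V^\pi_{\mathcal M'}(u)-V^\pi_{\mathcal M}(u)=\sum_{x=(s,a,h)}\rho_x^{u,\pi}\Big[(r'_x-r_x)+(p'_x-p_x)^{\mathsf T}V^\pi_{\mathcal M',h+1}\Big].\tag{4}$$

**Lemma 4 (A sufficient condition for feasibility).** Let $w_{(s,a,h)}=1+(H-h)^2$, $\eta=\eta(\omega,U)$, $u\in U$ and $\theta>0$. Suppose that every $\pi\notin\Pi^\star(u)$ satisfies
$$\sum_{x\notin\mathcal O(U)}\frac{w_x(\rho_x^{u,\pi})^2}{\eta_x}\le\frac{2\Gamma(u,\pi)^2}\theta,$$
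with $0/0=0$. Then $I(\omega;u,U)\ge\theta$.

In particular, the programs defining $v$ and $v^\star$ are feasible. Adding any positive amount to all weights of a feasible allocation makes its constraints strict.

*Proof.* Let $\pi$ be optimal from $u$ in some $\mathcal M'\in\Lambda(u,U)$. Policies in $\Pi^\star(u)$ keep their return, so $\pi\notin\Pi^\star(u)$, and the left-hand side of (4) exceeds $\Gamma(u,\pi)$. The inequalities of Pinsker and Cauchy–Schwarz give
$$\Gamma(u,\pi)\le\sum_{x\notin\mathcal O(U)}\rho_x^{u,\pi}\sqrt{\frac{w_x\mathrm{KL}_x}2}\le\sqrt{\frac{\Gamma(u,\pi)^2}\theta\,\langle\eta,\mathrm{KL}\rangle}.$$
This proves the first claim. It shows that the all-ones allocation has positive information. The remaining claims follow because $I$ is positively homogeneous and superadditive in $\omega$. ∎

Consider data from a fixed list of $n$ episodes, with visit counts $N_x$ and empirical MDP $\widehat{\mathcal M}$. Define the confidence set
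$$\mathcal C(z)=\Big\{\mathcal M'\in\mathfrak M:\sum_xN_x\,\mathrm{KL}_x(\widehat{\mathcal M},\mathcal M')\le z\Big\}.$$
Let $\widehat\Pi(u,z)$ contain every policy that is optimal from $u$ in at least one MDP of $\mathcal C(z)$.

**Lemma 5 (Method of types).** We have $\mathbb P_{\mathcal M}(\mathcal M\notin\mathcal C(z))\le(n+1)^{(S+2)SAH}e^{-z}$.

*Proof.* Group the outcomes by their reward and transition counts. There are at most $(n+1)^{(S+2)SAH}$ groups. Within a group, an outcome's probability under $\mathcal M$ equals its probability under $\widehat{\mathcal M}$ times $\exp(-\sum_xN_x\mathrm{KL}_x(\widehat{\mathcal M},\mathcal M))$. Each group on which $\mathcal M\notin\mathcal C(z)$ therefore has probability at most $e^{-z}$. ∎

An *$(\omega,\tau)$-sample* on $U$ contains, for each $u\in U$, exactly $\lceil\tau^2\rceil$ episodes of each $\pi\in\Pi^\star(u)$ and $\lceil\omega_{u,\pi}\tau\rceil$ episodes of every other policy.

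**Lemma 6 (Feasible allocations pass the test).** Let $\omega$ be strictly positive on $U\times\Pi$, let $u\in U$, and let $0\le\theta<I(\omega;u,U)$. For an $(\omega,\tau)$-sample from $\mathcal M$, as $\tau\to\infty$,
$$\mathbb P_{\mathcal M}\big(\widehat\Pi(u,\theta\tau)\not\subseteq\Pi^\star(u)\big)\le e^{-\Omega(\tau)}.$$

*Proof.* Write $\eta=\eta(\omega,U)$, which is positive on $\mathcal O(U)$. Call the data *$\delta$-typical* if:

- whenever $\eta_x>0$, we have $N_x\ge(1-\delta)\eta_x\tau$, and the empirical laws at $x$ are within $\delta$ of the true laws;
- $N_x\ge\tau/\delta$ for every $x\in\mathcal O(U)$.

The counts are sums of independent indicators. Their means are of order $\tau^2$ on $\mathcal O(U)$ and at least $\eta_x\tau$ elsewhere. For fixed $\delta$, Chernoff's and Hoeffding's inequalities, with a union bound over the counts, show that the data are typical with probability $1-e^{-\Omega(\tau)}$. It suffices to show that typicality implies the inclusion for some $\delta>0$.

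Suppose otherwise. Then there are $\delta_k\to0$, $\delta_k$-typical data sets, and MDPs $\mathcal M_k$ in their confidence sets, each having an optimal policy from $u$ outside $\Pi^\star(u)$. By compactness, we may assume that this policy is a fixed $\pi$ and that $\mathcal M_k\to\mathcal M'$. Joint lower semicontinuity of the divergence gives
$$\mathcal M'=\mathcal M\text{ on }\mathcal O(U),\qquad\langle\eta,\mathrm{KL}(\mathcal M,\mathcal M')\rangle\le\theta.$$
By continuity, $\pi$ is optimal from $u$ in $\mathcal M'$. Thus $V^\pi_{\mathcal M'}(u)\ge V^\star_{\mathcal M}(u)>V^\pi_{\mathcal M}(u)$.

It remains to make the first of these inequalities strict. By (4), some triplet $x$ with $\rho_x^{u,\pi}>0$ has a strictly positive reward term or transition term. Necessarily $x\notin\mathcal O(U)$. Let $\nu$ and $\nu'$ be the corresponding laws in $\mathcal M$ and $\mathcal M'$.

Every triplet visited by $\pi$ from $u$ in $\mathcal M$ has positive weight in $\eta$, and hence finite divergence. This has two consequences. First, $\pi$ also reaches $x$ with positive probability in $\mathcal M'$. Second, $\nu'+\epsilon(\nu'-\nu)$ is a distribution with the same support as $\nu'$ for small $\epsilon>0$.

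Replacing $\nu'$ by this distribution strictly increases the return of $\pi$, so it produces an element of $\Lambda(u,U)$. Letting $\epsilon\to0$ gives $I(\omega;u,U)\le\theta$, a contradiction. ∎
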